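# On the exact degree of polynomial membership functions for linear tree classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this report we determine the degree that polynomial membership functions must have in order to represent the convex regions of a linear tree classifier. For trees of depth $h$ in $\mathbb R^n$, $n\ge2$, the degree needed in the worst case is exactly $2\lfloor (h+\min(h,n))/2\rfloor-1$. If $h\le n$, then every tree in general position needs degree exactly $2h-1$. On a bounded input domain the worst-case degree is exactly $h$, and an explicit formula attains it.

**Keywords and phrases:** linear tree classifiers, membership functions, polynomial diagrams, exact mappings onto one-hidden-layer networks.

## 1 Introduction

A linear tree classifier (LTC) cuts the input space into convex regions, one for each leaf. Membership functions represent these regions if on each region its own function is larger than all the others. Park [Par94] proposed linear membership functions as a means of mapping an LTC onto a neural net with one hidden layer. Bioch, Carsouw and Potharst [BCP95] showed that in general neither linear nor quadratic membership functions exist. They raised the question of polynomials of higher degree, and gave polynomials of degree 5 for one tree with three leaves. This leaves open whether every LTC has polynomial membership functions, and which degree is required.

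Related work avoids this obstruction in one of two ways. The first is to give up exactness. Linear functions suffice on bounded sets that stay away from the decision boundaries [BCP95], and Daniely, Sabato and Shalev-Shwartz [DSS12] prove a corresponding approximation theorem with respect to a distribution. The second is to use piecewise linear functions. This is suggested in [BCP95], and Panda, Genest and Easwaran [PGE26] give an exact mapping with rectified linear units. Partitions with linear membership functions are known as power diagrams [Aur87]. Their polynomial counterparts are fitted to data by Bourne et al. [BBGM26] under the name polynomial diagrams, and Henrion, Korda and Lasserre [HKL23] study a related model in which a polynomial is minimised over a continuous label. We know of no earlier degree bound for the regions of an LTC beyond those of [BCP95].

In this report we settle the question for every depth and every dimension. The result is stated in section 2. In section 3 we prove the lower bounds, which show in particular that no fixed degree suffices, even in the plane. In section 4 we construct membership functions that meet these bounds. In section 5 we apply the result to nets with one hidden layer.

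## 2 Decision trees and membership functions

Let $T$ be a binary decision tree in $\mathbb R^n$. Each internal node $v$ carries a non-constant linear function $d_v$, where linear functions may have a constant term. For the two children $u,u'$ of $v$ we put $e_u=d_v$ and $e_{u'}=-d_v$. Let $P_v$ be the set of nodes on the path from the root to $v$, including $v$ and excluding the root, and let $\delta(v)=|P_v|$. The *depth* of $T$ is the largest value of $\delta$. The region of a node $v$ is
$$R_v=\{x\in\mathbb R^n: e_u(x)>0\text{ for all }u\in P_v\}.$$
We assume that all regions are non-empty, since a test with an empty branch can be deleted. The regions are taken to be open because continuous functions must tie on a common boundary. A *decision list* is a tree in which every internal node has a leaf as a child.

A family of polynomials $m_\ell$, one for each leaf, *represents* $T$ if for all leaves $\ell\ne\ell'$
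$$m_\ell(x)>m_{\ell'}(x)\qquad\text{for all }x\in R_\ell. \tag{1}$$
Subtracting one polynomial from all the $m_\ell$ preserves (1). Let $\deg(T)$ be the least $D$ such that polynomials of degree at most $D$ represent $T$. For an open set $\Omega$ we define $\deg_\Omega(T)$ in the same way, requiring (1) only on $R_\ell\cap\Omega$.

**Main Theorem** *Let $n\ge2$ and $h\ge1$. The maximum of $\deg(T)$ over all trees of depth $h$ in $\mathbb R^n$ equals*
$$D(n,h)=2\left\lfloor\frac{h+\min(h,n)}2\right\rfloor-1 .$$
*For every non-empty bounded open set $\Omega\subset\mathbb R^n$, the maximum of $\deg_\Omega(T)$ over these trees equals $h$. Both maxima are attained by decision lists.*

This follows from Theorems 1, 2, 4 and 5 below. The first values of $D(n,h)$ are:

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $n=2$ | 1 | 3 | 3 | 5 | 5 | 7 | 7 |
| $n=3$ | 1 | 3 | 5 | 5 | 7 | 7 | 9 |
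| $n=4$ | 1 | 3 | 5 | 7 | 7 | 9 | 9 |
| $n\ge7$ | 1 | 3 | 5 | 7 | 9 | 11 | 13 |

We write $p^{[N]}$ for the homogeneous part of degree $N$ of a polynomial $p$, and $\bar e=e^{[1]}$ for a linear function $e$.

## 3 Non-existence of membership functions of low degree

In this section we first treat the smallest example, then trees in the plane, and then trees in higher dimensions. Finally we consider trees in general position.

Two regions are *adjacent along* a hyperplane $H$ if their closures share a non-empty relatively open subset of $H$. By continuity, (1) has the following consequences.

**(A)** On the closure of $R_\ell$ we have $m_\ell\ge m_{\ell'}$ for all $\ell'$.

**(B)** If $R_\ell$ and $R_{\ell'}$ are adjacent along $H$, then $m_\ell=m_{\ell'}$ on the whole of $H$.

Property (B) is the main tool of [BCP95]. We combine it with a parity argument, a special case of which also occurs in their proof for quadratic polynomials.

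**Lemma 1** *Let $p(t,z)$ be a polynomial in $t\in\mathbb R$ and $z\in\mathbb R^r$ that is zero for $t=0$ and negative for $t<0$. If $D$ is odd and the degree of $p$ in $z$ is at least $D$, then $\deg p\ge D+2$.*

**Proof** Let $j$ be the degree of $p$ in $z$. For all but finitely many $t<0$ the polynomial $p(t,\cdot)$ has degree $j$. A polynomial of odd degree takes both signs, so $j$ is even and $j\ge D+1$. Every monomial of $p$ contains $t$, and hence $\deg p\ge j+1$. $\square$

**Example** Consider the tree with regions $R_1=\{x<0\}$, $R_2=\{x>0,y<0\}$ and $R_3=\{x>0,y>0\}$. It is represented by
$$m_1=0,\qquad m_2=x(y^2+1),\qquad m_3=x(y^2+y+1).$$
In any representation one of $m_2-m_1$ and $m_3-m_1$ depends on $y$, so by (B) and Lemma 1 the least degree is 3. This corrects the remark in [BCP95] that degree 5 is needed.

For deeper trees in the plane we force the difference of two membership functions to oscillate along a line.

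**Theorem 1** *For every $h\ge1$ the following hold.*

*(a) If $n\ge2$ and $\Omega\subset\mathbb R^n$ is non-empty and open, there is a decision list $T$ of depth $h$ with $\deg_\Omega(T)\ge h$.*

*(b) There is a decision list $T$ of depth $h$ in $\mathbb R^2$ with $\deg(T)\ge2\lfloor h/2\rfloor+1$.*

**Proof** The case $h=1$ is trivial. For $k\ge1$ and $j=0,\dots,k-1$ put
$$t_j=(-1)^jj,\qquad f_j(x,y)=y-2t_jx+j^2,\qquad c(x,y)=x+\frac yk-\frac12 .$$
The lines $f_j=0$ are tangents to the parabola $y=x^2$, taken on alternate sides of its axis. Let $Z_k$ be the decision list of depth $k+1$ that tests $f_{k-1},\dots,f_0,c$ in this order and has the regions
$$R_j=\{f_j<0,\ f_i>0\text{ for }i>j\},\qquad R_\pm=\{f_i>0\text{ for all }i,\ \pm c>0\}.$$

Let $p_0=(3/4,0)$, and let $p_j=(t_j,j^2)$ for $j\ge1$. Then $f_j(p_j)=0$. For $i\ne j$ we have $f_i(p_j)>0$: if $j\ge1$ this value is $(t_i-t_j)^2$, and if $j=0$ it is $t_i(t_i-3/2)$, where $t_i\le-1$ or $t_i\ge2$. Further, $c(p_j)>0$ for even $j$, while $c(p_j)=-j+j^2/k-1/2<0$ for odd $j$. Inspecting a neighbourhood of $p_j$, we see that $R_j$ is adjacent along $f_j=0$ to $R_+$ if $j$ is even, and to $R_-$ if $j$ is odd.

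Suppose that polynomials $m_j,m_\pm$ represent $Z_k$, and put
$$g(y)=m_+(0,y)-m_-(0,y).$$
Since $f_i(0,-j^2)=i^2-j^2$, the point $(0,-j^2)$ lies on the line $f_j=0$ and in the closure of $R_j$. At this point (A) and (B) give $m_+=m_j\ge m_-$ for even $j$, and $m_-=m_j\ge m_+$ for odd $j$. Moreover, $(0,k/4)\in R_-$ and $(0,k)\in R_+$. Therefore
$$(-1)^jg(-j^2)\ge0\quad(0\le j<k),\qquad g(k/4)<0,\qquad g(k)>0 .$$
Thus $g$ alternates weakly in sign at $k+2$ points $y_0<\dots<y_{k+1}$, and it is non-zero at the last one. The terms of the divided difference
$$\sum_i \frac{g(y_i)}{\prod_{j\ne i}(y_i-y_j)}$$
are then non-negative and not all zero. This divided difference vanishes for polynomials of degree at most $k$, so
$$\deg g\ge k+1. \tag{2}$$

(a) The argument uses (1) only near finitely many points. Choose affine coordinates on $\mathbb R^n$ such that these points of the $(x,y)$-plane lie in $\Omega$. Take $T=Z_{h-1}$, with tests that ignore the other coordinates. Restricting the membership functions to the plane and applying (2) gives the claim.

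(b) For odd $h$ this follows from (a), and for $h=2$ it is the Example. Let $h\ge4$ be even and put $k=h-2$. Place above $Z_k$ a new root that sends the half-plane $x<-k$ to a new leaf $*$, and the half-plane $x>-k$ to $Z_k$. All points used above satisfy $x>-k$, so (2) still holds.

All $f_i$ are positive at the points $(-k,k^2)$ and $(-k,k^2+k)$, and $c$ takes the values $-1/2$ and $1/2$ there. Hence both $R_-$ and $R_+$ are adjacent to $R_*$ along $x=-k$. The polynomials $m_\pm-m_*$ are therefore zero for $x=-k$ and negative for $x<-k$. By (2), one of them has degree at least $k+1$ in $y$. As $k+1$ is odd, Lemma 1 with $t=x+k$ shows that its total degree is at least $k+3=h+1$. $\square$

**Theorem 2** *For $n\ge2$ and $h\ge1$ there is a decision list $T$ of depth $h$ in $\mathbb R^n$ with $\deg(T)\ge D(n,h)$.*

**Proof** Let $S$ be a decision list in $\mathbb R^r$ with $\deg(S)\ge D$, where $D$ is odd. Form the list $S'$ in the variables $(t,z)\in\mathbb R\times\mathbb R^r$ that sends $t<0$ to a new leaf $*$, and applies $S$ to $z$ if $t>0$. We claim that $\deg(S')\ge D+2$.

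Take a representation of $S'$, normalised so that $m_*=0$. Every other region is adjacent to $R_*$ along $t=0$, so every other $m_\ell$ is zero for $t=0$ and negative for $t<0$. The polynomials $m_\ell(1,\cdot)$, $\ell\neq *$, represent $S$. One of the $m_\ell$ thus has degree at least $D$ in $z$, and Lemma 1 proves the claim.

If $h\le n$, apply this step $h-1$ times to a single test in $\mathbb R^1$. This gives a list of depth $h$ in $\mathbb R^h$ that needs degree at least $2h-1$. The bound persists when $n-h$ unused coordinates are added, because we can set them to zero in any representation.

If $h>n$, apply the step $n-2$ times to the list of depth $h-n+2$ from Theorem 1(b). The degree needed is at least
$$2\left\lfloor\frac{h-n+2}2\right\rfloor+1+2(n-2)=2\left\lfloor\frac{h+n}2\right\rfloor-1.\qquad\square$$

**Remark.** The non-existence theorems of [BCP95] are stated for every tree with two non-parallel boundaries, but their proofs concern a configuration of three regions. A further hypothesis is needed in general, since the four quadrants of the plane are represented by the linear functions $\pm x\pm y$. We now show that for $h\le n$ such savings are exceptional, whatever the shape of the tree.

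A tree in $\mathbb R^n$ is *in general position* if the forms $\bar d_v$ of any $n$ or fewer distinct internal nodes are linearly independent, and no $n+1$ of the functions $d_v$ have a common zero. This holds for almost all choices of the coefficients.

**Lemma 2** *Let $F$ be continuous on a convex open set $U\subset\mathbb R^r$. Let $\mathcal A$ and $\mathcal B$ be finite sets of hyperplanes with no hyperplane in common. If $F$ is locally a polynomial outside $\bigcup\mathcal A$, and also outside $\bigcup\mathcal B$, then $F$ is a polynomial on $U$.*

**Proof** The function $F$ is locally a polynomial outside $(\bigcup\mathcal A)\cap(\bigcup\mathcal B)$. This set is a finite union of affine subspaces of codimension at least 2, so its complement in $U$ is connected and dense. Hence $F$ equals a single polynomial on that complement, and by continuity on $U$. $\square$

**Theorem 3** *Every tree $T$ of depth $h$ in general position in $\mathbb R^n$, with $1\le h\le n$, has $\deg(T)=2h-1$.*

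**Proof** The case $h=1$ is clear. For $h\ge2$ the upper bound is part of Theorem 5, and we prove the lower bound by induction on $h$. Choose affine coordinates $(t,z)$ in which the root tests $t$. Let $T_+$ and $T_-$ be the subtrees for $t>0$ and $t<0$. We may assume that $T_+$ has depth $h-1$. Suppose that polynomials $m_\ell$ of degree at most $2h-2$ represent $T$.

We first show that all $m_\ell$ agree on $H=\{t=0\}$. Let $f(z)=\max_\ell m_\ell(0,z)$. By (A), $f$ is locally a polynomial outside the hyperplanes of $T_+$, and also outside those of $T_-$. By general position, these two families have no trace on $H$ in common. So $f$ is a polynomial by Lemma 2. The forms $\bar e_u$, $u\in P_\ell$, are independent, so the closure of each $R_\ell$ contains a non-empty relatively open subset of $H$. It follows that $m_\ell(0,\cdot)=f$ for every $\ell$, and we can write
$$m_\ell=f+tA_\ell,\qquad \deg A_\ell\le N:=2h-3 .$$

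Next put $B_\ell=A_\ell^{[N]}$ and $\Phi=\max_\ell B_\ell$, the maximum being over all leaves of $T$. Let $w$ be a point of $U=\{t>0\}$.

* Suppose that $\bar d_v(w)\ne0$ for all internal nodes $v$ of $T_+$. Then $sw\in R_\ell$ for all large $s$, where $\ell$ depends only on the signs of these numbers. Hence $A_\ell(sw)\ge A_{\ell'}(sw)$ for all $\ell'$. Letting $s\to\infty$ gives $\Phi(w)=B_\ell(w)$.
* Suppose that $\bar d_v(w)\ne0$ for all internal nodes $v$ of $T_-$. Then $-sw\in R_\ell$ for all large $s$, where again $\ell$ depends only on the signs. Since $t<0$ there, we obtain $B_\ell(-w)\le B_{\ell'}(-w)$ for all $\ell'$. As $N$ is odd, this also gives $\Phi(w)=B_\ell(w)$.

No hyperplane of $T_+$ is parallel to one of $T_-$. By Lemma 2, $\Phi$ is a polynomial on $U$, and so it equals $B_{\ell_0}$ on $U$ for one leaf $\ell_0$. For every $\ell$ the odd form $B_{\ell_0}-B_\ell$ is non-negative on $t\ge0$, and therefore vanishes on $t=0$. Consequently $A_\ell-A_{\ell_0}$ has degree at most $2h-4$ in $z$.

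For $\tau>0$ the polynomials $(A_\ell-A_{\ell_0})(\tau,\cdot)$, with $\ell$ a leaf of $T_+$, represent the restriction of $T_+$ to $t=\tau$. This is a tree of depth $h-1$ in $\mathbb R^{n-1}$. It is in general position provided that $t=\tau$ avoids the finitely many points where $n$ hyperplanes of $T_+$ meet. By induction it needs degree $2h-3$, a contradiction. $\square$

## 4 An exact representation of a decision tree by polynomials

We begin with bounded domains. The linear functions of [Par94, BCP95] are geometrically weighted sums of the functions $e_u$ along a path. Replacing each $e_u$ by the product of the functions met so far makes the representation exact.

**Theorem 4** *Let $T$ have depth $h$, and suppose that $|d_v|\le E$ on $\Omega$ for all internal nodes $v$. Put $\rho=1/(2E)$. Then the polynomials*
$$m_\ell=\sum_{v\in P_\ell}\rho^{\delta(v)}\prod_{u\in P_v}e_u \tag{3}$$
*satisfy (1) on $\Omega$. In particular, $\deg_\Omega(T)\le h$ for every bounded $\Omega$.*

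**Proof** Let $x\in R_\ell\cap\Omega$ and $\ell'\ne\ell$. Let $w\in P_\ell$ and $w'\in P_{\ell'}$ be the children of the last common ancestor of $\ell$ and $\ell'$, and put $\pi=\prod_{u\in P_w}\rho\, e_u(x)>0$. The terms of (3) that belong to common ancestors cancel in $m_\ell-m_{\ell'}$. Since $e_{w'}=-e_w$, we find
$$m_\ell(x)-m_{\ell'}(x)=\pi\,(2+\Sigma+\Sigma'),$$
where $\Sigma$ and $\Sigma'$ collect the terms below $w$ and $w'$. Each is a finite sum whose $i$-th term has absolute value at most $2^{-i}$. So $|\Sigma|,|\Sigma'|<1$. $\square$

On the whole of $\mathbb R^n$ the constant weights must be replaced by polynomials. A *system for a node* $v$ is a family of polynomials $m^v_\ell$, indexed by the leaves of the subtree at $v$, that satisfies (1) for these leaves. For a leaf we always take the zero polynomial.

**Lemma 3** *Let systems for the two children of $v$ be given, and let $G$ be a polynomial. Suppose that for both orderings $(u,u')$ of the children, and for all leaves $\ell$ under $u$ and $\ell'$ under $u'$,*
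$$2G+m^u_\ell+m^{u'}_{\ell'}>0\quad\text{on }R_\ell. \tag{4}$$
*Then a system for $v$ is given by*
$$m^v_\ell=e_u\,(G+m^u_\ell),\qquad u\text{ the child of }v\text{ in }P_\ell. \tag{5}$$

**Proof** We have $e_u>0$ on $R_\ell$. For $\ell'\ne\ell$, the difference $m^v_\ell-m^v_{\ell'}$ equals $e_u(m^u_\ell-m^u_{\ell'})$ if $\ell'$ is under $u$. It equals $e_u(2G+m^u_\ell+m^{u'}_{\ell'})$ if $\ell'$ is under $u'$. Both are positive on $R_\ell$. $\square$

Condition (4) certainly holds if
$$G>|m^u_\ell|\ \text{ on }R_v,\quad\text{for both children }u\text{ and all }\ell\text{ under }u. \tag{6}$$
Put $\omega(x)=1+\|x\|^2$. Taking for $G$ a large multiple of a power of $\omega$ costs up to two degrees per level. To do better we need the directions in which $R_v$ is unbounded. Define
$$L_v=\{z:\bar e_u(z)=0,\ u\in P_v\},\qquad K_v=\{z:\bar e_u(z)\ge0,\ u\in P_v\},\qquad \Lambda_v=1+\sum_{u\in P_v}e_u ,$$
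and, for $N\ge0$,
$$W_{v,N}=\begin{cases}\omega^{N/2}&\text{if }N\text{ is even,}\\ \Lambda_v\,\omega^{(N-1)/2}&\text{if }N\text{ is odd.}\end{cases}$$
The polynomial $W_{v,N}$ has degree at most $N$, and it is at least 1 on $R_v$. Below, $C$ denotes a positive constant that does not depend on $x$ and may change from line to line.

**Lemma 4** *Let $p$ be a polynomial of degree at most $N$.*

*(a) If $N$ is even, or if $p^{[N]}=0$ on $L_v$, then $|p|\le CW_{v,N}$ on $R_v$.*

*(b) Let $N$ be odd, and let $e$ be a linear function such that $\bar e$ is not identically zero on $L_v$. If $p^{[N]}(y)\ge0$ for all $y\in L_v$ with $\bar e(y)<0$, then $p\ge-CW_{v,N}$ on $R_v\cap\{e<0\}$.*

**Proof** For even $N$ statement (a) is clear, so let $N$ be odd. Write $x\in R_v$ as $x=y+a$, with $y\in L_v$ and $a\perp L_v$. The expression $\sum_{u\in P_v}|\bar e_u(a)|$ is a norm on $L_v^\perp$, and $\bar e_u(a)=e_u(x)-e_u(0)$ with $e_u(x)>0$. Hence $\|a\|\le C\Lambda_v(x)$.

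For any decomposition $x=y+a$ with $\|a\|\le C\Lambda_v(x)$ we have $\|y\|\le C\omega(x)^{1/2}$. Estimating the lower-order terms of $p$ and applying the mean value theorem to $p^{[N]}$, we get
$$|p(x)-p^{[N]}(y)|\le C(1+\|a\|)\,\omega(x)^{(N-1)/2}\le CW_{v,N}(x). \tag{7}$$
This proves (a).

For (b), fix $z\in L_v$ with $\bar e(z)=1$, and replace $y,a$ by $y'=y+e(a)z$ and $a'=a-e(a)z$. Then $\|a'\|\le C\Lambda_v(x)$, $y'\in L_v$ and $\bar e(y')=e(x)<0$. So $p^{[N]}(y')\ge0$, and (7) applied to $x=y'+a'$ gives the claim. $\square$

Call an internal node $v$ *fresh* if $\bar d_v$ is not identically zero on $L_v$, that is, if $\bar d_v$ is not a linear combination of the forms tested above $v$. For a tree of depth $h$ put
$$N_v=h-\delta(v)+\dim L_v\ \ge0 .$$
A child $u$ of $v$ has $N_u=N_v-2$ if $v$ is fresh. Otherwise $L_u=L_v$ and $N_u=N_v-1$.

**Lemma 5** *Every node $v$ has a system of degree at most $N_v$ such that the forms $M_\ell=(m^v_\ell)^{[N_v]}$ have the following properties.*

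*(i) If $v$ is a leaf or is fresh, then all $M_\ell$ are zero.*

*(ii) All $M_\ell$ vanish on $L_v$.*

*(iii) For each $z\in K_v$ there is a leaf $\ell^*$ under $v$ such that $M_{\ell^*}\ge M_\ell$ on $z+L_v$ for all $\ell$ under $v$.*

**Proof** We use induction from the leaves, for which the statement is trivial. Let $v$ have children $u,u'$, and put $N=N_u=N_{u'}$. In each case we use (5) with $G=CW_{v,N}$ and $C$ large. The resulting polynomials have degree at most $N+1$.

*Case 1: $v$ is not fresh.* Here $N+1=N_v$ and $L_u=L_{u'}=L_v$. By (ii) for the children and Lemma 4(a), we can choose $C$ such that (6) holds. For $\ell$ under $u$ we have
$$M_\ell=\bar e_u\,(G+m^u_\ell)^{[N]},$$
and similarly under $u'$. Since $\bar e_u=0$ on $L_v$, property (ii) follows.

By (6), $G+m^u_\ell$ is positive on $R_v$. Evaluating it at $x+sz$, with $x\in R_v$, $z\in K_v$ and $s\to\infty$, shows that $(G+m^u_\ell)^{[N]}\ge0$ on $K_v$. The same holds for $u'$.

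Now let $z\in K_v$, and name the children so that $\bar e_u(z)\ge0$. Then $z\in K_u$. On the set $z+L_v\subset K_v$ the function $\bar e_u$ is a non-negative constant. So on this set the $M_\ell$ under $u$ are non-negative, and those under $u'$ are non-positive. The leaf given by (iii) for $u$ and $z$ has the largest $M_\ell$ among the leaves under $u$, and hence among all leaves under $v$. This proves (iii).

*Case 2: $v$ is fresh.* Here $N+1=N_v-1$. All $M_\ell$ will thus be zero, which gives (i), (ii) and (iii). It remains to check (4). If $N$ is even, Lemma 4(a) gives (6), so suppose that $N$ is odd.

Choose $z\in L_v$ with $\bar e_u(z)=1$. Then $z\in K_u$ and
$$z+L_u=\{y\in L_v:\bar e_u(y)=1\}.$$
Let $\ell^*$ be the leaf given by (iii) for $u$ and $z$, and subtract $m^u_{\ell^*}$ from every member of the system for $u$. The new system has degree at most $N$ and contains the zero polynomial, so
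$$m^u_\ell\ge0\quad\text{on }R_\ell. \tag{8}$$
Moreover, $(m^u_\ell)^{[N]}\le0$ on $z+L_u$. These forms are homogeneous of odd degree, so they are non-negative at every $y\in L_v$ with $\bar e_u(y)<0$. Lemma 4(b) yields a constant $C_0>0$ such that, for all $\ell$ under $u$,
$$m^u_\ell\ge-C_0W_{v,N}\quad\text{on }R_v\cap\{e_u<0\}=R_{u'}. \tag{9}$$
Treat the system for $u'$ in the same way, enlarging $C_0$ if necessary, and take $G=C_0W_{v,N}$. On $R_\ell\subset R_u$, inequality (8) for $u$ and inequality (9) for $u'$ give
$$2G+m^u_\ell+m^{u'}_{\ell'}\ge C_0W_{v,N}>0 .$$
The other ordering of the children is symmetric, so (4) holds. $\square$

**Theorem 5** *Every tree $T$ of depth $h\ge1$ in $\mathbb R^n$, $n\ge2$, has $\deg(T)\le D(n,h)$.*

**Proof** We first show that $\deg(T)\le2h-1$. We claim that a node whose subtree has depth $k\ge1$ has a system of degree at most $2k-1$. By induction its children have systems of degree at most $2k-2$. So $G=C\omega^{k-1}$ satisfies (6), and Lemma 3 proves the claim.

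It remains to show that $\deg(T)\le D$, where $D=2\lfloor(h+n)/2\rfloor-1$. Note that $D$ is odd and that $D\ge h+n-2$.

Let $t$ be the linear part of the function tested at the root. Descend from the root along every path, stopping at the first node that is a leaf or whose hyperplane is not parallel to that of the root. The regions of these stopping nodes $w_0,\dots,w_s$ are slabs
$$R_{w_j}=\{\tau_j<t<\tau_{j+1}\},\qquad-\infty=\tau_0<\tau_1<\dots<\tau_s<\tau_{s+1}=\infty .$$
Let $b_j=(t-\tau_j)(\tau_{j+1}-t)$, where a factor with an infinite threshold is omitted. Then $b_j>0$ on $R_{w_j}$. Each wall of this slab is tested on the path to $w_j$, so $\deg b_j\le\delta(w_j)$.

Each $w_j$ is a leaf or is fresh, and $\dim L_{w_j}=n-1$. By Lemma 5(i) it has a system with
$$\deg\,(b_j\,m^{w_j}_\ell)\le\delta(w_j)+N_{w_j}-1=h+n-2\le D. \tag{10}$$
For $\ell$ under $w_j$ define
$$m_\ell=b_j\,m^{w_j}_\ell+\kappa\,\omega^{(D-1)/2}\sum_{i=1}^j(t-\tau_i),$$
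with a constant $\kappa$ to be chosen. These polynomials have degree at most $D$.

Let $x\in R_\ell$ and $\ell'\ne\ell$. If $\ell'$ is also under $w_j$, then (1) holds because $b_j(x)>0$. If $\ell'$ is under $w_{j'}$ with $j'\ne j$, then at $x$
$$m_\ell-m_{\ell'}=\kappa\,\omega^{(D-1)/2}\Delta+b_j\,m^{w_j}_\ell-b_{j'}\,m^{w_{j'}}_{\ell'},\qquad\Delta=\sum_{\min(j,j')<i\le\max(j,j')}|t-\tau_i|>0 .$$
The sum $\Delta$ contains the absolute value of a factor of $b_j$, and that of a factor of $b_{j'}$. By (10), removing these factors from the last two terms leaves polynomials of degree at most $D-1$. Both terms are therefore at most $C\omega^{(D-1)/2}\Delta$ in absolute value, and (1) holds for sufficiently large $\kappa$. $\square$

This completes the proof of the Main Theorem.

**Discussion:** In the linear approximation of [BCP95] the parameter $\rho$ tends to zero with the width of the excluded strips around the boundaries. In (3) no strips are excluded, and $\rho$ depends only on $E$. The price is degree $h$, and Theorem 1(a) shows that this price cannot be lowered in general. Since the extremal trees are decision lists, we also obtain the answer in terms of the size of the tree: among trees with $k\ge2$ leaves the largest degree is $D(n,k-1)$ on $\mathbb R^n$, and $k-1$ on a bounded domain.

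## 5 An exact mapping onto a one-hidden-layer net

In this section we consider nets with hidden units $\sigma(w^Tx+b)$ and one linear output unit for each leaf. Such a net *realises* a tree if its outputs satisfy (1).

**Corollary** *Let $n\ge2$, $h\ge1$, and let the transfer function $\sigma$ be a polynomial of degree $D$. If $D\ge D(n,h)$, there is one hidden layer of $\binom{n+D}{n}$ units with which every tree of depth $h$ in $\mathbb R^n$ can be realised, by choosing only the output weights. If $D<D(n,h)$, some tree of depth $h$ cannot be realised with any number of hidden units. On a non-empty bounded open domain the same holds with $h$ in place of $D(n,h)$.*

**Proof** The outputs are polynomials of degree at most $D$, so the negative statements follow from the Main Theorem. For the positive ones we use a standard argument, see [Pin99]. The span $V$ of all functions $\sigma(w^Tx+b)$ is finite-dimensional, and hence closed. Differentiation with respect to $w$ at $w=0$ shows that $V$ contains $x^\alpha\sigma^{(|\alpha|)}(b)$ for every multi-index $\alpha$ and every $b$. Thus $V$ is the space of all polynomials of degree at most $D$. Take as hidden layer a basis of $V$ consisting of functions $\sigma(w^Tx+b)$, and apply the Main Theorem. $\square$

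For fixed $n$ and $D=D(n,h)$ this hidden layer has $O(h^n)$ units, although the tree may have $2^h-1$ different tests.

## 6 Conclusions and further research

We have shown that every linear tree classifier has polynomial membership functions, and we have determined the worst-case degree exactly. It grows by two per level as long as the depth does not exceed the dimension, and by two for every two levels after that. On a bounded domain it equals the depth. For $h\le n$, almost every tree needs the worst-case degree on $\mathbb R^n$.

Two questions remain. The first is to describe $\deg(T)$ for an individual tree whose depth exceeds the dimension. The second concerns trees with axis-parallel tests. The lists used in Theorem 2 for $h\le n$ are of this kind, but those of Theorem 1 use many directions. We do not know whether the degree of an axis-parallel tree is bounded in terms of the dimension alone.
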